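# The Incumbent Is Already Optimal: A Short Proof of the ORDO Convergence Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem of Kaya et al. [2026] for Orthant Dominance Policy Optimization (ORDO). The theorem states that ORDO outputs an $\epsilon$-almost non-dominated policy after $O(\epsilon^{-2})$ updates. Our proof rests on one observation: the integrated cumulative distribution functions (cdfs) of all policies vanish at a common threshold, so each inner loop starts at a global minimizer of its objective. The guarantees then hold almost surely, and no descent or concentration argument is needed. The proof also shows that every policy satisfies the certificate. A separate argument shows that, under the theorem's hypotheses, the incumbent remains optimal even if the thresholds are restricted.

## 1 INTRODUCTION

In multi-objective reinforcement learning, a policy produces a random vector of returns. Stochastic dominance (SD) compares such vectors through their integrated cdfs, one threshold at a time. ORDO [Kaya et al., 2026] uses the largest gap between the integrated cdfs of a candidate policy and an incumbent policy as its objective. It runs stochastic subgradient descent on this gap and replaces the incumbent when an empirical test reports progress.

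The main theorem of that paper (Theorem 4.1, restated as Theorem D.11) assumes that the objective is sharp and that each inner loop starts in a tube around the minimizers. It concludes that the iterates stay in a tube with high probability. On that event, ORDO makes $O(\epsilon^{-2})$ updates, and its output is $\epsilon$-almost non-dominated in expectation. The published proof uses Danskin's theorem, a stopped supermartingale, the Azuma–Hoeffding inequality, a biased subgradient recursion, and a chaining of outer iterations.

**Overview.** We use none of these. At a threshold whose first coordinate is smallest, the gap between any two policies is zero. The largest gap is therefore nonnegative, which proves the certificate. It equals zero at the incumbent, so the incumbent is a minimizer. Since each step has length $O(\epsilon)$, the triangle inequality keeps the iterates in the tube for order $\epsilon^{-1}$ steps.

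**Budgets and termination.** The published statement does not specify the two loop budgets, and the pseudocode names no output if the outer loop runs out. We give explicit budgets and output the last incumbent in that case. Proposition 5.1 shows that the published claim requires both a product of budgets of order at most $\epsilon^{-2}$ and such a fallback output.

**Contributions.**

- We prove the theorem with the same step size, with no added hypothesis on the batch size or the inner solver, and without the initialization hypothesis (Theorem 4.3). Appendices B and C contain the whole proof, including the auxiliary estimates quoted in the published statement.
- We extend it to an arbitrary compact set of thresholds (Proposition 4.4).
- We give conditions under which ORDO exits through its own stopping rule (Proposition 5.2).

The first item does not depend on the other two.

## 2 RELATED WORK

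The closest work is Kaya et al. [2026], whose proof is the only earlier one we know. The model, algorithm and constants are theirs. Our routine smoothness and bias estimates condense their Propositions B.7 and D.2–D.5, which use the score-function identity [Williams, 1992]. The bound on the length of an inner loop's path appears, for another purpose, in their Proposition F.12. We reprove everything we use.

The nested-loop scheme comes from Cen et al. [2026], who treat univariate SD under a concavity assumption with batches of size $\widetilde O(\epsilon^{-2})$. Their thresholds range over a chosen interval and they do not assume sharpness, so our arguments do not replace theirs.

The vanishing of integrated cdfs at the bottom of the support is familiar in SD-constrained optimization. There it obstructs Slater's condition and motivates modified constraints [Dentcheva and Ruszczyński, 2003, Kaňková and Omelčenko, 2018]. Our contribution is its consequence for ORDO. Proposition 4.4 compares a linear lower bound with a quadratic upper bound, as Davis et al. [2018, Lemma 2.1] do at stationary points of sharp weakly convex functions. Here a reflection supplies the upper bound without stationarity.

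## 3 PRELIMINARIES

Fix an integer $k\ge2$ and put $D:=(k-1)!^{1/(k-1)}$. The Markov decision process has finitely many states and actions, discount factor $\gamma\in(0,1)$, and at most $H$ actions per episode. Policies $\pi_\theta$ are indexed by $\theta\in\mathbb R^w$. The two standing assumptions are Assumptions B.1 and B.2 of Kaya et al. [2026].

**Assumption 3.1** (Rewards)**.** All rewards lie in $[0,(1-\gamma)D]^d$.

**Assumption 3.2** (Scores)**.** For each state–action pair, $\nabla_\theta\log\pi_\theta(a\mid s)$ has norm at most $B$ and is $G$-Lipschitz in $\theta$, where $B,G>0$.

The discounted return $R$ then lies in $[0,D]^d$. Let $M\subseteq[0,D]^d$ be a compact set containing all possible returns. This covers both descriptions of $M$ in the source: the support of the returns, and the whole box. Define

$$
f(x,m):=\prod_{i=1}^d\left(\frac{(m_i-x_i)_+}{D}\right)^{k-1},\qquad F_\theta(m):=\mathbb E_{\pi_\theta}[f(R,m)].\tag{1}
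$$

Then $F_\theta$ is the $k$th-order cdf of the return, and $0\le f\le1$ when $x,m\in[0,D]^d$. We use the source's constants

$$
G_{\max}:=HB,\qquad \rho:=HG+G_{\max}^2,\qquad L_m:=G_{\max}\,d(k-1)/D .
$$

**Definition 3.3** (Gap and certificate)**.** Let

$$
V(\theta,\theta'):=\max_{m\in M}\big(F_\theta(m)-F_{\theta'}(m)\big).\tag{2}
$$

The policy $\pi_{\theta'}$ is *$\epsilon$-almost non-dominated* if $V(\theta,\theta')\ge-\epsilon$ for all $\theta$.

## 4 ORDO

At outer iteration $t$, the incumbent is $\theta_t$ and the objective is $\phi_t:=V(\cdot,\theta_t)$. Write $\phi_t^*$ for its minimum and $\Theta_t^*$ for its set of minimizers. For a batch $\mathsf A$ of rollouts, let $\hat F_{\mathsf A}(m)$ be the batch average of $f(R,m)$.

**Algorithm 1** ORDO [Kaya et al., 2026]

For $t=0,\dots,T-1$, set $\theta_{t,0}=\theta_t$ and repeat the following for $\bar t=0,\dots,\bar T-1$.

1. Draw three independent batches of $N$ rollouts: $\mathsf A$ from $\pi_{\theta_t}$, and $\mathsf B,\mathsf C$ from $\pi_{\theta_{t,\bar t}}$.
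2. Using $\mathsf A$ and $\mathsf B$, find a possibly inexact maximizer $\hat m\in M$ of $\hat F_{\mathsf B}-\hat F_{\mathsf A}$.
3. Set $\theta_{t,\bar t+1}=\theta_{t,\bar t}-\eta g_{t,\bar t}$, where $g_{t,\bar t}$ is the average over $\mathsf C$ of $f(R,\hat m)\nabla_\theta\log p_{\theta_{t,\bar t}}(\tau)$ and $p_\theta$ is the law of the trajectory $\tau$.
4. If $\hat F_{\mathsf C}(\hat m)-\hat F_{\mathsf A}(\hat m)\le-\epsilon/2$, *accept*: set $\theta_{t+1}=\theta_{t,\bar t+1}$ and leave the inner loop.

If an inner loop ends without accepting, output $\theta_{\rm out}=\theta_t$. We call this the *stopping rule*. If all $T$ inner loops accept, output $\theta_{\rm out}=\theta_T$.

The remaining hypotheses are Assumptions D.1 and D.9 of the source.

**Assumption 4.1** (Inner solver)**.** Let $M^*$ be the set of maximizers of $F_{\theta_{t,\bar t}}-F_{\theta_t}$ on $M$. Given the incumbent and the candidate, $\mathbb E[\operatorname{dist}(\hat m,M^*)^2]\le\delta_m/N+\delta_c$ for constants $\delta_m,\delta_c\ge0$. Put $\beta_N:=L_m\sqrt{\delta_m/N+\delta_c}$.

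**Assumption 4.2** (Sharpness)**.** There is $\kappa>0$ such that, at each outer iteration, $\Theta_t^*\neq\emptyset$ and $\phi_t(\theta)-\phi_t^*\ge\kappa\operatorname{dist}(\theta,\Theta_t^*)$ for all $\theta$.

**Theorem 4.3** (Convergence of ORDO)**.** *Fix $\epsilon>0$ and $k\ge2$. Suppose that Assumptions 3.1, 3.2, 4.1 and 4.2 hold and that $\beta_N<\kappa/2$. Run ORDO from any $\theta_0$ with*

$$
\eta=\min\left\{\frac{(\kappa-2\beta_N)\epsilon}{4G_{\max}^3},\ \frac{(\kappa-2\beta_N)\kappa}{4G_{\max}^2\rho}\right\},\qquad
T=\left\lceil\frac4\epsilon\right\rceil,\qquad
1\le\bar T\le\left\lceil\frac{\kappa}{4\eta\rho G_{\max}}\right\rceil.\tag{3}
$$

*Then the following hold almost surely.*

1. *Each $\phi_t$ is $\rho$-weakly convex. Each $g_{t,\bar t}$ has norm at most $G_{\max}$, and its conditional mean is within $\beta_N$ of a subgradient of $\phi_t$ at $\theta_{t,\bar t}$.*
2. *Every inner iterate satisfies $\operatorname{dist}(\theta_{t,\bar t},\Theta_t^*)\le\kappa/(2\rho)$.*
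3. *ORDO makes $O(\epsilon^{-2})$ inner updates in total.*
4. *$V(\theta,\theta_{\rm out})\ge0$ for all $\theta\in\mathbb R^w$.*

*In particular, the tube events have probability one, and $\mathbb E[V(\theta,\theta_{\rm out})]\ge-\epsilon$ for every $\theta$.*

The proof is in Appendix C. The values of $\eta$ and $T$ are those of the source. The inner budget chosen within the published proof, in its equation (142), has order $1/(\eta\epsilon)$. Since $\eta=\Theta(\epsilon)$, the product in its equation (150) has order $\epsilon^{-3}$. The budget in (3) gives the stated order $\epsilon^{-2}$.

### 4.1 RESTRICTED THRESHOLDS

Our proof uses a threshold at the lower edge of $M$. If such thresholds are removed, the initialization hypothesis of the published theorem takes their place.

**Proposition 4.4** (Reflection)**.** *Replace $M$ by any nonempty compact subset of $[0,D]^d$. Under Assumption 4.2, either $\theta_t\in\Theta_t^*$ or $\operatorname{dist}(\theta_t,\Theta_t^*)\ge\kappa/\rho$.*

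*Consequently, if every inner loop starts within $\kappa/(2\rho)$ of $\Theta_t^*$, Theorem 4.3 holds for this $M$, with fallback output $\theta_{T-1}$ in place of $\theta_T$.*

The proof is in Appendix D.

## 5 THE STOPPING RULE

The next result explains our treatment of termination.

**Proposition 5.1** (The budgets can be exhausted)**.** *There is an instance satisfying all hypotheses of the published theorem, with an exact solver and with tube events that always occur, such that for all $\epsilon\le1/2$ and $T,\bar T\ge1$:*

1. *with positive probability, ORDO makes $T\bar T$ updates and never reaches the stopping rule;*
2. *the stopping rule is reached with probability at most $T(31/32)^{\bar T}$.*

Thus ORDO can be guaranteed to give an output within $O(\epsilon^{-2})$ updates on the tube events only if $T\bar T=O(\epsilon^{-2})$ and a fallback is provided. The fallback is rarely used in either of the following cases.

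**Proposition 5.2** (Reaching the stopping rule)**.** *Let $M$ be as in Section 3.*

1. *If step 2 is exact and $\bar T=1$, then for every $N$ the stopping rule is reached with probability at least $1-2^{-T}$.*
2. *Let $T,\bar T\ge1$ and $\delta\in(0,1)$. Suppose step 2 attains the empirical maximum to within $\epsilon/4$, and $N\ge32\epsilon^{-2}\log(4\bar T/\delta)$. Then, with probability at least $1-\delta$, the stopping rule outputs $\theta_0$ after $\bar T$ updates.*

With such batches, the second case gives $O(\epsilon^{-2})$ updates with high probability even for the source's larger inner budget. Both propositions are proved in Appendix E.

## 6 CONCLUSION

The convergence theorem for ORDO follows from the optimality of the incumbent and a bound on step lengths. The same reasoning shows that its certificate cannot distinguish the output from the initial policy. A guarantee of strict improvement would need a different gap or threshold set, and restricting the thresholds is not enough while sharpness and tube initialization are both assumed. These observations do not concern the source's experiments, which use a different update.

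## References

Shicong Cen, Jincheng Mei, Hanjun Dai, Dale Schuurmans, Yuejie Chi, and Bo Dai. Beyond expectations: Learning with stochastic dominance made practical. *Transactions on Machine Learning Research*, 2026. arXiv:2402.02698.

Damek Davis, Dmitriy Drusvyatskiy, Kellie J. MacPhee, and Courtney Paquette. Subgradient methods for sharp weakly convex functions. *Journal of Optimization Theory and Applications*, 179(3):962–982, 2018.

Darinka Dentcheva and Andrzej Ruszczyński. Optimization with stochastic dominance constraints. *SIAM Journal on Optimization*, 14(2):548–566, 2003.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Vlasta Kaňková and Vadim Omelčenko. Stochastic optimization problems with second order stochastic dominance constraints via Wasserstein metric. *Kybernetika*, 54(6):1231–1246, 2018.

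Ege C. Kaya, Kadierdan Kaheman, Jason M. Cloud, and Abolfazl Hashemi. Stochastic dominance driven first-order policy optimization for multi-objective reinforcement learning. In *Proceedings of the 42nd Conference on Uncertainty in Artificial Intelligence*, PMLR 337:2828–2876, 2026.

Ronald J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8(3):229–256, 1992.

## A NOTATION GUIDE

| Here | In Kaya et al. [2026] |
|---|---|
| $f(x,m)$ | $c_kh_k(x,m)$, where $c_k=D^{-d(k-1)}$ |
| $F_\theta(m)-F_{\theta_t}(m)$ | $H_{k,t}(\theta,m)$ |
| $V(\theta,\theta')$ | $\max_{m\in M}\mathcal L_k(R(\tau_\theta),R(\tau_{\theta'}),m)$ |
| $\phi_t$, $\kappa$ | $\phi_{k,t}$, $\kappa_{\rm sh}$ |
| Returns in $\mathsf A,\mathsf B,\mathsf C$ | $R_t$, $R^m_{t,\bar t}$, $R_{t,\bar t}$ |

## B ANALYSIS OF THE DOMINANCE GAP

**Proposition B.1** (The incumbent is optimal)**.** *$V(\theta,\theta')\ge0$ for all $\theta,\theta'$. Hence $\theta_t\in\Theta_t^*$.*

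*Proof.* Choose $m^\circ\in M$ with smallest first coordinate. For the box, take $m^\circ=0$. Every return $x$ lies in $M$, so $(m_1^\circ-x_1)_+=0$. Since $k\ge2$, this gives $f(x,m^\circ)=0$. Thus $F_\theta(m^\circ)=0$ for all $\theta$, and the maximum in (2) is nonnegative. Finally, $\phi_t(\theta_t)=0$. □

**Proposition B.2** (Routine estimates)**.** *For $m,m'\in[0,D]^d$, with gradients taken in $\theta$,*

$$
\begin{aligned}
\|\nabla F_\theta(m)\|&\le G_{\max},\\
\|\nabla F_\theta(m)-\nabla F_\theta(m')\|&\le L_m\|m-m'\|,\\
\|\nabla F_\theta(m)-\nabla F_{\theta'}(m)\|&\le\rho\|\theta-\theta'\|.
\end{aligned}
$$

*Proof.* The score $S_\theta(\tau):=\nabla\log p_\theta(\tau)$ is a sum of at most $H$ policy scores. It therefore has norm at most $G_{\max}$ and is $HG$-Lipschitz. There are finitely many state–action trajectories, and $f_\tau(m):=\mathbb E[f(R,m)\mid\tau]\in[0,1]$ does not depend on $\theta$. Hence

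$$
\nabla F_\theta(m)=\sum_\tau f_\tau(m)\,p_\theta(\tau)S_\theta(\tau).\tag{4}
$$

This gives the first bound. The second follows because $f(x,\cdot)$ is a product of $d(k-1)$ factors, each $1/D$-Lipschitz with values in $[0,1]$.

For the third, integrate $\sum_\tau\|\nabla p_\theta(\tau)\|\le G_{\max}$ along a segment to get $\sum_\tau|p_\theta(\tau)-p_{\theta'}(\tau)|\le G_{\max}\|\theta-\theta'\|$. Then use (4) and

$$
p_\theta S_\theta-p_{\theta'}S_{\theta'}=p_\theta(S_\theta-S_{\theta'})+(p_\theta-p_{\theta'})S_{\theta'} .
$$

The two terms contribute $HG$ and $G_{\max}^2$ to the Lipschitz constant. □

The third bound gives the Taylor estimate

$$
\big|F_y(m)-F_\theta(m)-\langle\nabla F_\theta(m),y-\theta\rangle\big|\le\tfrac\rho2\|y-\theta\|^2.\tag{5}
$$

## C ANALYSIS OF ORDO

*Proof of Theorem 4.3.*

**Part 1.** By (5), each function $\theta\mapsto F_\theta(m)-F_{\theta_t}(m)+\frac\rho2\|\theta\|^2$ is convex. So is their maximum, which means that $\phi_t$ is $\rho$-weakly convex. Each term averaged in $g_{t,\bar t}$ has norm at most $G_{\max}$, so $\|g_{t,\bar t}\|\le G_{\max}$.

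Condition on $\theta_t$ and $\theta=\theta_{t,\bar t}$. Let $m^*\in M^*$ be nearest to $\hat m$, and put $v:=\mathbb E[\nabla F_\theta(m^*)]$. Applying (5) at $m^*$ and averaging gives

$$
\phi_t(y)\ge\phi_t(\theta)+\langle v,y-\theta\rangle-\tfrac\rho2\|y-\theta\|^2\qquad\text{for all }y,
$$

so $v$ is a subgradient. Since $\mathsf C$ is independent of $\hat m$, equation (4) gives $\mathbb E[g_{t,\bar t}]=\mathbb E[\nabla F_\theta(\hat m)]$. Its distance from $v$ is at most $L_m\mathbb E\|\hat m-m^*\|\le\beta_N$.

**Part 2.** If $\Theta_t^*=\mathbb R^w$, there is nothing to prove. Otherwise sharpness forces $\kappa\le G_{\max}$, because $\phi_t$ is $G_{\max}$-Lipschitz. The second term defining $\eta$ then gives $\eta G_{\max}\le\kappa/(4\rho)$. Since $\theta_t\in\Theta_t^*$ by Proposition B.1,

$$
\operatorname{dist}(\theta_{t,\bar t},\Theta_t^*)\le\|\theta_{t,\bar t}-\theta_t\|\le\bar T\eta G_{\max}\le\frac{\kappa}{4\rho}+\eta G_{\max}\le\frac{\kappa}{2\rho}.
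$$

**Part 3.** Substituting $\eta$ in (3), the number of updates is at most

$$
T\bar T\le\left\lceil\frac4\epsilon\right\rceil\left\lceil\frac{G_{\max}}{\kappa-2\beta_N}\max\left\{\frac{\kappa G_{\max}}{\rho\epsilon},1\right\}\right\rceil=O(\epsilon^{-2}).
$$

**Part 4.** Apply Proposition B.1 with $\theta'=\theta_{\rm out}$. □

## D ANALYSIS OF RESTRICTED THRESHOLDS

*Proof of Proposition 4.4.* Let $z$ be a point of the closed set $\Theta_t^*$ nearest to $\theta_t$. Put $r:=\|z-\theta_t\|$ and $y:=2z-\theta_t$. Use (5) to expand both $F_y$ and $F_{\theta_t}$ around $z$. The linear terms cancel in the sum, so

$$
F_y(m)-F_{\theta_t}(m)\le2\big(F_z(m)-F_{\theta_t}(m)\big)+\rho r^2 .
$$

Maximizing over $m$ gives $\phi_t^*\le\phi_t(y)\le2\phi_t^*+\rho r^2$. Combining this with sharpness at $\theta_t$, where $\phi_t$ vanishes, yields

$$
\kappa r\le-\phi_t^*\le\rho r^2 .
$$

Thus $r=0$ or $r\ge\kappa/\rho$.

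Under the initialization hypothesis, $r=0$ at every executed outer iteration. Hence $\theta_t\in\Theta_t^*$ and $V(\cdot,\theta_t)\ge0$. The output is one of these incumbents, so these facts replace both uses of Proposition B.1 in Appendix C. □

## E ANALYSIS OF THE STOPPING RULE

*Proof of Proposition 5.1.* Take $d=1$, $k=2$, $\gamma=1/2$, $M=[0,1]$ and $N=2$. Use one state, one action and one-step episodes, with reward $0$ or $1/2$ equally likely. Then $F_\theta$ does not depend on $\theta$, so $\Theta_t^*=\mathbb R^w$ and $M^*=M$. All hypotheses hold with $\beta_N=0$, and the tube is the whole space.

A batch in which a fraction $q$ of the returns are zero has

$$
\hat F(m)=(m-\tfrac12)_++q\min\{m,\tfrac12\}.
$$

At each step, independently of the past, $(q_{\mathsf A},q_{\mathsf B},q_{\mathsf C})=(\frac12,1,0)$ with probability $1/32$. In that case $\hat m\ge1/2$, the test statistic is $-1/4$, and the step accepts. A union bound over the outer iterations proves the second claim.

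A step with $q_{\mathsf A}=q_{\mathsf C}$ does not accept. So with positive probability every inner loop first accepts at its last step, which proves the first claim. □

*Proof of Proposition 5.2.*

**Part 1.** At $\bar t=0$, the three batches are independent and identically distributed given the past. By symmetry between $\mathsf A$ and $\mathsf C$, with conditional probability at least $1/2$,

$$
\max_M(\hat F_{\mathsf B}-\hat F_{\mathsf A})\ge\max_M(\hat F_{\mathsf B}-\hat F_{\mathsf C}).
$$

On this event, $(\hat F_{\mathsf B}-\hat F_{\mathsf A})(\hat m)\ge(\hat F_{\mathsf B}-\hat F_{\mathsf C})(\hat m)$. The test statistic is then nonnegative, and ORDO stops. Thus $T$ successive acceptances have probability at most $2^{-T}$.

**Part 2.** We first bound $Z:=\sup_{m\in M}|\hat F(m)-F_\theta(m)|$ for one batch drawn from $\pi_\theta$. Let $e(u)$ be the error of its ordinary empirical cdf at $u$, and put

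$$
\omega_m(u):=\mathbf 1\{u\le m\}\prod_{i=1}^d\frac{(k-1)(m_i-u_i)^{k-2}}{D^{k-1}},\qquad u\in[0,D]^d .
$$

Direct integration gives $f(x,m)=\int\mathbf 1\{x\le u\}\,\omega_m(u)\,du$. Moreover, $\omega_m\le\omega:=\omega_{(D,\dots,D)}$, and $\omega$ is a probability density. Therefore $Z\le\int|e(u)|\,\omega(u)\,du$.

Hoeffding's lemma [Hoeffding, 1963] states that $\mathbb E\exp(\lambda(Y-\mathbb EY))\le\exp(\lambda^2/8)$ for $Y\in[0,1]$ and real $\lambda$. With Jensen's inequality, it gives, for $\lambda>0$,

$$
\mathbb E\exp(\lambda Z)\le\int\mathbb E\exp(\lambda|e(u)|)\,\omega(u)\,du\le2\exp\!\left(\frac{\lambda^2}{8N}\right).
$$

Markov's inequality with $\lambda=N\epsilon/2$ yields $\mathbb P(Z\ge\epsilon/8)\le2\exp(-N\epsilon^2/32)$.

Every $\hat F$ vanishes at the point $m^\circ$ of Proposition B.1, so the empirical maximum in step 2 is nonnegative. Hence $\hat F_{\mathsf B}(\hat m)-\hat F_{\mathsf A}(\hat m)\ge-\epsilon/4$. The batches $\mathsf B$ and $\mathsf C$ come from the same policy, so

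$$
\hat F_{\mathsf C}(\hat m)-\hat F_{\mathsf A}(\hat m)\ge-\epsilon/4-Z_{\mathsf B}-Z_{\mathsf C}.
$$

A step can therefore accept only if $\max\{Z_{\mathsf B},Z_{\mathsf C}\}\ge\epsilon/8$. Given the past, this has probability at most $4\exp(-N\epsilon^2/32)\le\delta/\bar T$. A union bound over the first inner loop completes the proof. □
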